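# Generic Well-Posedness of an Image Registration Model in Electron Backscatter Diffraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Images from electron backscatter diffraction (EBSD) consist of crystal orientations, which rotate when the specimen is deformed. Gräf, Neumayer, Hielscher, Steidl, Liesegang and Beck built this effect into a registration model with a total generalized variation prior. Their existence theorem for this model assumes a weakly\* lower semi-continuous data term, which we show happens only if the data term is constant. We remove this assumption for Baire-generic pairs of measurable images. For all regularization parameters and crystal symmetries, the unmodified model then has a unique minimizer, which is stable under perturbations of the images together with its rotation field. Some exceptional pairs are unavoidable: for all parameters, we construct smooth images without a minimizer.

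## 1 Introduction

Existence theorems in variational image registration usually rest on the direct method. For polyconvex energies, Ball and Horner [2] obtained minimizers even for bounded measurable images. If the pixel values carry directions, however, the data term contains the rotation in the polar decomposition of the Jacobian, which is not weakly continuous. The known results control it through higher derivatives, see [8] for diffusion tensor images and [4] for elastic energies.

For EBSD images, Gräf et al. [7] combined such a data term with a regularizer that allows jumps. They proved that this *basic model* has a minimizer for continuous images, provided that the data term is weakly\* lower semi-continuous [7, Thm. 3.1]. They left this hypothesis open and obtained unconditional existence for two modified models, one with a mollified Jacobian and one with a second order prior that excludes jumps.

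In this paper, we treat the basic model itself.

- We prove existence, uniqueness and stability for a residual set of image pairs, without any semi-continuity hypothesis (Theorem 3.4). The first image varies in $L^1$. The second varies either in $L^1$ or among the continuous images with the uniform distance.
- We show that existence for all pairs is false, even for smooth images (Theorem 6.1).

As a by-product, the existence theorem for the second order model extends to all measurable images (Corollary 3.3).

Generic existence has a long history. It was studied for nearest points by Stechkin [13] and for parametrized problems by Ekeland and Lebourg [6]. Cellina and Mariconda [3] solved one-dimensional nonconvex problems for a dense set of lower order terms, and Ioffe and Zaslavski [9] obtained generic well-posedness by varying the integrand. These results do not apply here, since only the two images may vary and the data term is an $L^1$ distance. We borrow Stechkin's device of moving the datum towards an almost nearest point. The use of continuity points to obtain convergence of gradients is familiar from the Baire approach to differential inclusions [10].

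The obstruction is the deck of cards of Del Piero and Owen [5]. A shear rotates the data, but it is a limit of slips between rigid layers, which do not. If a minimizing sequence has such a microstructure, we imprint a still finer texture on both images, matched by one member of the sequence. Almost minimizers for the new images must follow the texture and inherit the microstructure. This makes a semi-continuous function of the images jump, which is possible only on a meager set.

Section 2 collects the tools, and Section 3 states the model and the main theorem. Its proof occupies Sections 4 and 5. Section 6 contains the counterexample and Section 7 our conclusions. Two lemmata are proved in the appendices.

## 2 Preliminaries

Let $\Omega,\Omega_1\subset\mathbb R^2$ be bounded Lipschitz domains. For $\varphi\in\mathrm{BV}(\Omega,\mathbb R^2)$, we write $\nabla\varphi$ for the density of the absolutely continuous part of $D\varphi$ and $D^s\varphi$ for the singular part. Integrable functions are identified with measures, and matrices carry the Frobenius norm.

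Let $\mathbb S^3$ be the unit quaternions with the great circle distance $d$, and let $\mathcal S\subset\mathbb S^3$ be a finite group containing $-1$. The orientation space is $M=\mathbb S^3/\mathcal S$ with the quotient distance $d\le\pi/2$. Hats denote lifts to $\mathbb S^3$. The distance in [7] is $2\sqrt2\,d$, a factor that only rescales the regularization parameters.

The rotation $R\in\mathrm{SO}(2)$ by the angle $2t$ acts isometrically on $M$ by left multiplication with $e^{t\mathbf k}$. The distance between orbits is
$$\varrho(p,q):=\min_{R\in \mathrm{SO}(2)}d(Rp,q).$$
The orbit of $q$ lifts to the great circles $\{e^{t\mathbf k}\hat qs:t\in\mathbb R\}$, $s\in\mathcal S$, called the *circles of $q$*. Any two are equal or disjoint. We call $q$ *regular* if only the identity in $\mathrm{SO}(2)$ fixes it, i.e., if it has $|\mathcal S|/2$ circles. The Hopf map identifies the orbit space with a quotient of $\mathbb S^2$ by a finite rotation group. Hence all but finitely many orbits are regular, and the regular ones form a smooth surface.

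We use the following standard facts.

**(T1)** Let $\mu\in(0,1)$. The *stripes of density $\mu$*, $A^m=\{x\in\Omega:mx_1-\lfloor mx_1\rfloor<\mu\}$, satisfy $\int_{A^m}g\to\mu\int_\Omega g$ uniformly for $g$ in compact subsets of $L^1(\Omega)$.

**(T2)** A real semi-continuous function on a complete metric space is continuous at all points of a *residual* set, i.e., of a set containing a dense $G_\delta$.

**(T3)** (Stegall [14]) If $V$ is lower semi-continuous and bounded below on a nonempty closed bounded convex subset of a Hilbert space, then $V+\langle w,\cdot\rangle$ attains its minimum for some arbitrarily small $w$.

**(T4)** (Reshetnyak [1, Thm. 2.39]) The area functional $\Phi(v):=\int_\Omega\sqrt{1+|\nabla v|^2}\,dx+|D^sv|(\Omega)$ is $L^1$ lower semi-continuous. If $v_n\to v$ in $L^1$ and $\Phi(v_n)\to\Phi(v)<\infty$, then $\int\chi\,d|Dv_n-W|\to\int\chi\,d|Dv-W|$ for all bounded continuous $\chi$ and $W$.

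**(T5)** (Young measures [11]) Every sequence of measurable maps $T_n$ from $\Omega$ into a compact metric space has a subsequence generating probability measures $\nu_x$. This means $\int g(x,T_n)\,dx\to\iint g(x,\cdot)\,d\nu_x\,dx$ for all bounded Carathéodory functions $g$.

Lifts, shortest paths and pointwise minimizers are always selected measurably, by the Kuratowski–Ryll-Nardzewski theorem.

## 3 Image Registration Model

### 3.1 Basic Model

Fix $\alpha_1,\alpha_2,\beta>0$. Let $f(t)=t+1/t$ for $t>0$ and $f(t)=\infty$ otherwise. Following [7], define
$$\mathcal R(\varphi):=\min_{w\in\mathrm{BV}(\Omega,\mathbb R^{2\times2})}\big\{\alpha_1|D(\varphi-\mathrm{Id})-w|(\Omega)+\alpha_2|Dw|(\Omega)\big\}+\beta\int_\Omega f(\det\nabla\varphi)\,dx,$$
$$\mathcal R_{\rm relax}(\varphi):=\inf\big\{\liminf_n\mathcal R(\varphi_n):\varphi_n\in W^{1,2}(\Omega,\mathbb R^2),\ \varphi_n\to\varphi\text{ in }L^1\big\}.$$
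By [7, App. A], $\mathcal R_{\rm relax}$ is $L^1$ lower semi-continuous, $\mathcal R_{\rm relax}\ge\mathcal R$ with equality on $W^{1,2}$, and $|D\varphi|(\Omega)\le C(1+\|\varphi\|_1+\mathcal R(\varphi))$.

If $\det\nabla\varphi>0$ a.e., let $R_\varphi$ be the rotation in the polar decomposition of $\nabla\varphi$. For a pair $I=(a,b)$ of images $a\colon\Omega\to M$ and $b\colon\overline\Omega_1\to M$, the *transformed image* and the data term are
$$T_\varphi:=R_\varphi^{\mathrm T}(b\circ\varphi),\qquad\mathcal D(\varphi):=\int_\Omega d(a,T_\varphi)\,dx.$$
The basic model is
$$\inf_{\varphi\in\mathrm{BV}(\Omega,\overline\Omega_1)}E_I(\varphi),\qquad E_I:=\mathcal D+\mathcal R_{\rm relax}.\tag{1}$$

The hypothesis of [7, Thm. 3.1] holds only in a degenerate case.

**Proposition 3.1.** *Let $a,b$ be continuous. If $\mathcal D$ is weakly\* lower semi-continuous on the maps with $\det\nabla\varphi>0$ a.e., then it is constant.*

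*Proof.* Let $x_0\in\Omega$, $y_0\in\Omega_1$, $R_0,R_1\in\mathrm{SO}(2)$ and $\varphi(x)=y_0+\varepsilon R_0(x-x_0)$ with small $\varepsilon>0$. Divide a small square around $x_0$ into $n^2$ squares. On each, replace $\varphi$ by the affine map with gradient $R_1$ and the same value at the center. The resulting maps converge weakly\* to $\varphi$.

Using semi-continuity and shrinking the square gives $d(R_0a(x_0),b(y_0))\le d(R_1a(x_0),b(y_0))$. Thus $\max_{s\in\mathcal S}\langle e^{t\mathbf k}\hat a(x_0)s,\hat b(y_0)\rangle$ is independent of $t$. A maximum of finitely many functions $c_1\cos t+c_2\sin t$ is constant only if it vanishes. So the integrand of $\mathcal D$ always equals $\pi/2$. ∎

### 3.2 Measurable Images

EBSD images jump at grain boundaries, so we first extend (1) to measurable images. The combination of the Piola identity with the Sobolev inequality below is known from the study of Jacobians, see [12].

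**Lemma 3.2.** *Let $K^N$ consist of the $\overline\Omega_1$-valued $L^1$ limits of maps $\varphi\in W^{1,2}(\Omega,\mathbb R^2)$ with $\det\nabla\varphi>0$ a.e. and $\int(|\nabla\varphi|+1/\det\nabla\varphi)\le N$. Then*
$$\sup_{\varphi\in K^N}|\varphi^{-1}(Y)|\to0\quad\text{as }|Y|\to0.\tag{2}$$
*For $b\in L^1(\Omega_1,M)$ and $\varphi\in K^N$, the composition $b\circ\varphi$ is well defined. In the $L^1$ distances, it is continuous in $\varphi$, and continuous in $b$ uniformly in $\varphi$.*

*Proof.* Take one of the approximating maps $\varphi$ and $\chi\in C_c^\infty(\Omega,[0,1])$. Let $m$ be the push-forward of $\chi\det\nabla\varphi$ under $\varphi$. For $g\in C_c^\infty(\mathbb R^2,\mathbb R^2)$, the Piola identity yields
$$\int\operatorname{div}g\,dm=-\int g(\varphi)\cdot(\operatorname{cof}\nabla\varphi)\nabla\chi\,dx.$$
Hence $m\in\mathrm{BV}(\mathbb R^2)$ and $\|m\|_2\le CN\|\nabla\chi\|_\infty$. By the Cauchy–Schwarz inequality,
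$$|\varphi^{-1}(Y)|\le\|1-\chi\|_1+(Nm(Y))^{1/2}\le\|1-\chi\|_1+C_{\chi,N}|Y|^{1/4}.$$
For open $Y$, the last bound passes to $L^1$ limits by Fatou's lemma. Outer regularity gives (2).

Applying (2) to $\{d(b,b')>\varepsilon\}$ proves that the composition is well defined and continuous in $b$, uniformly in $\varphi$. Continuity in $\varphi$ follows because continuous images are dense. ∎

**Corollary 3.3.** *For $\alpha>0$ and all measurable images, $\mathcal D(\varphi)+\alpha|D\nabla\varphi|(\Omega)+\beta\int f(\det\nabla\varphi)$ has a minimizer among the $\varphi\in W^{1,1}(\Omega,\overline\Omega_1)$ with $\nabla\varphi\in\mathrm{BV}$.*

*Proof.* As in [7, Thm. 3.5], a minimizing sequence has a subsequence converging in $W^{1,1}$ to some $\varphi$. Since $\mathrm{BV}\subset L^2$, it lies in some $K^N$. Hence $b\circ\varphi_n\to b\circ\varphi$ in measure. Fatou's lemma and the lower semi-continuity of the total variation finish the proof. ∎

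### 3.3 Main Result

Let $X$ be either of the complete metric spaces
$$L^1(\Omega,M)\times C(\overline\Omega_1,M),\qquad L^1(\Omega,M)\times L^1(\Omega_1,M).$$

**Theorem 3.4.** *For every $I$ in a residual subset of $X$, the following holds.*

1. *Problem (1) has a unique minimizer $\psi$.*
2. *If $I_n\to I$ in $L^1\times L^1$ and $E_{I_n}(\varphi_n)-\inf E_{I_n}\to0$, then $\varphi_n\to\psi$ weakly\* in $\mathrm{BV}$ and $R_{\varphi_n}\to R_\psi$ in $L^1$.*

We prepare the proof with some notation. Since $0\le\mathcal D\le\frac\pi2|\Omega|$, we may restrict all minimizations to the set $K$ of those $\varphi\in\mathrm{BV}(\Omega,\overline\Omega_1)$ for which $\mathcal R_{\rm relax}$ exceeds its infimum by at most $2|\Omega|$. This set is nonempty, bounded in $\mathrm{BV}$, compact in $L^1$ and contained in some $K^N$.

A *$\tau$-minimizer* of a functional is an element of $K$ whose value is within $\tau$ of the infimum. Let $K_\tau(I)$ be the set of $\tau$-minimizers of $E_I$, and put
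$$\mathcal M(I):=\bigcap_{\tau>0}\overline{K_\tau(I)},\qquad\mathcal A(I):=\min_{\mathcal M(I)}\Phi,\qquad\sigma(I):=\inf_{\tau>0}\operatorname{diam}_{L^1}\{T_\varphi:\varphi\in K_\tau(I)\}.$$
Thus $\mathcal M(I)$ is the nonempty compact set of limits of minimizing sequences. By Lemma 3.2, $E_I(\varphi)$ and $T_\varphi$ are continuous in $I\in L^1\times L^1$, uniformly on $K$. Consequently, $\mathcal M$ has a closed graph, $\mathcal A$ is lower semi-continuous and $\sigma$ is upper semi-continuous.

## 4 Convergence of the Transformed Images

In this section, we show that $\sigma$ vanishes on a residual set.

### 4.1 General Position

Let $\mathcal G$ be the set of $(a,q)\in M\times M$ such that $q$ is regular, $\varrho(a,q)>0$, and no great circle through $\hat a$ meets three circles of $q$. This set is open.

For regular $q$, almost every $a$ satisfies $(a,q)\in\mathcal G$. Indeed, let $\Gamma_1,\Gamma_2,\Gamma_3$ be disjoint great circles. The only great circle through $P\in\Gamma_1$ meeting the other two is $\mathbb S^3\cap\operatorname{span}(P,\Gamma_2)\cap\operatorname{span}(P,\Gamma_3)$. These circles form a smooth one-parameter family, whose union is a null set.

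**Lemma 4.1.** *For every $(a,b)$ in a residual subset of $X$:*

1. *$(a,b\circ\varphi)\in\mathcal G$ a.e., for every $\varphi\in K$;*
2. *if $\varphi,\varphi'\in K$ and $\varrho(b\circ\varphi,b\circ\varphi')=0$ a.e., then $\varphi=\varphi'$.*

*Proof.* 1. The function $(a,b)\mapsto\sup_{\varphi\in K}|\{(a,b\circ\varphi)\notin\mathcal G\}|$ is upper semi-continuous, since $\mathcal G$ is open and $K$ is compact. It suffices to make it arbitrarily small by a small perturbation.

By Fubini's theorem, $b$ becomes regular a.e. after left multiplication with a suitable constant near $1$. Let $Q\colon\mathbb R\to\mathbb S^3$ be a periodic Borel map whose values are uniformly distributed in a small ball around $1$. Put $a_j(x)=Q(jx_1)a(x)$. If $\varphi_j\to\varphi$ in $K$, then $(a_j,b\circ\varphi_j)$ generates the product of an absolutely continuous measure with $\delta_{b(\varphi(x))}$. This gives no mass to the closed complement of $\mathcal G$. By compactness of $K$, the supremum for $(a_j,b)$ tends to zero.

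2. Let $P_k$ be the set of $b$ for which there is a Borel set $F_k\subset\Omega_1$ with $|\Omega_1\setminus F_k|<2^{-k}$ and
$$\inf\{\varrho(b(y),b(y')):y,y'\in F_k,\ |y-y'|\ge1/k\}>0.$$
This set is open in both topologies. To see that it is dense, take for $F_k$ a finite union of small disjoint closed squares. A uniformly small continuous modification makes a continuous image constant on each square, with values in distinct orbits.

For $b\in\bigcap_kP_k$, distinct points of the full measure set $\liminf F_k$ are mapped to distinct orbits. Now use (2). ∎

### 4.2 Perturbation of the First Image

Moving $a(x)$ towards $T_\varphi(x)$ penalizes all competing values off the geodesic through these points. It does not separate two points of an orbit on that geodesic. We therefore favor some slightly tilted moves.

Fix a small $r>0$. Write points of $\mathbb S^3\setminus\{\pm\hat a\}$ as $\cos h\,\hat a+\sin h\,p$, with *height* $h\in(0,\pi)$ and *direction* $p$ in the unit sphere of $\hat a^\perp$. Let $\mathcal G_r=\{(a,q)\in\mathcal G:\varrho(a,q)>r\}$.

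For $(a,q)\in\mathcal G_r$, each circle $\Gamma_i$ of $q$ has heights in $(r,\pi-r)$ and projects bijectively onto a great circle $C_i$ of directions. The $C_i$ are distinct, since disjoint great circles span $\mathbb R^4$, and no three have a common point. Consider a *crossing* $p\in C_i\cap C_j$, labeled so that the corresponding heights satisfy $h_i<h_j$. For $\varepsilon>0$, its two *tilted directions* are reached from $p$ by moving perpendicularly to $C_i$ by the angle
$$\theta=\sqrt{\varepsilon(2\cot r-\cot h_i-\cot h_j)}.\tag{3}$$

Define $\Sigma(a,q,\varepsilon)\subset M\times\{0,\varepsilon\}$ as follows. It contains $(a',0)$ for every $a'$ with a lift of height $r$. If $(a,q)\in\mathcal G_r$, it also contains $(a',\varepsilon)$ for every $a'$ with a lift of height $r$ and tilted direction. This compact set is independent of the choice of $\hat a$ and depends measurably on $(a,q)$. Its *cost* is
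$$c(T):=\min\{d(a',T)-g:(a',g)\in\Sigma(a,q,\varepsilon)\}.$$
The following lemma is proved in Appendix A.

**Lemma 4.2.** *Let $(a,q)\in\mathcal G_r$, $q_n\to q$ and $\varepsilon_n\to0$. Let $c_n$ be the cost of $\Sigma(a,q_n,\varepsilon_n)$, and let $(a_n,g_n)$ belong to this set. Suppose that, for $i=1,2$,*
$$\varrho(T_n^i,q_n)=o(\sqrt{\varepsilon_n}),\qquad d(a_n,T_n^i)-g_n-c_n(T_n^i)=o(\varepsilon_n).$$
*Then $d(T_n^1,T_n^2)\to0$.*

**Proposition 4.3.** *The set $\{\sigma=0\}$ is residual in $X$.*

*Proof.* Let $(a,b)$ be as in Lemma 4.1 and let $\mu>0$ be small. By upper semi-continuity, it suffices to find $a'$ with $\int d(a,a')\le C\mu$ and $\sigma(a',b)\le C\mu$, where $C$ depends only on $|\Omega|$.

By compactness of $K$, there is $r\in(0,\mu)$ with $|\{\varrho(a,b\circ\varphi)\le r\}|\le\mu$ for all $\varphi\in K$. Let $\varepsilon_n=1/n$. By (T1), there are stripes $A_n$ with $|A_n|\le2\mu|\Omega|$ and
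$$\int_{A_n}\varrho(b\circ\varphi,b\circ\varphi')\ge\mu\int_\Omega\varrho(b\circ\varphi,b\circ\varphi')-\varepsilon_n\qquad\text{for all }\varphi,\varphi'\in K.\tag{4}$$
Let $c^0(x,\cdot)$ be the cost at $a(x)$ formed from the pairs $(a',0)$ only. Choose an $\varepsilon_n$-minimizer $\varphi_n^0$ of
$$F_n^0(\varphi)=\int_{\Omega\setminus A_n}c^0(x,T_\varphi)\,dx+\mathcal R_{\rm relax}(\varphi),$$
and set $q_n=b\circ\varphi_n^0$. Put $\Sigma_n(x)=\Sigma(a(x),q_n(x),\varepsilon_n)$ outside $A_n$ and $\Sigma_n(x)=\{(T_{\varphi_n^0}(x),0)\}$ on $A_n$. Let $c_n(x,\cdot)$ be the corresponding cost and $F_n(\varphi)=\int_\Omega c_n(x,T_\varphi)\,dx+\mathcal R_{\rm relax}(\varphi)$.

Outside $A_n$, we have $c^0-\varepsilon_n\le c_n\le c^0$. Hence every $2\varepsilon_n^2$-minimizer $\varphi$ of $F_n$ satisfies
$$F_n^0(\varphi)-\varepsilon_n|\Omega|+\int_{A_n}d(T_{\varphi_n^0},T_\varphi)\le F_n(\varphi)\le F_n^0(\varphi_n^0)+2\varepsilon_n^2.$$
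With (4), this gives
$$\int_\Omega\varrho(q_n,T_\varphi)\,dx\le(|\Omega|+4)\,\varepsilon_n/\mu.\tag{5}$$

Choose an $\varepsilon_n^2$-minimizer $\varphi_n^1$ of $F_n$, with transformed image $T_n^1$. Let $(a_n,g_n)(x)\in\Sigma_n(x)$ attain $c_n(x,T_n^1(x))$. Then $\int d(a,a_n)\le5\mu|\Omega|$ and
$$E_{(a_n,b)}(\varphi)-\int g_n=F_n(\varphi)+\int\Delta_n(x,T_\varphi)\,dx.$$
Here $\Delta_n(x,T)=d(a_n(x),T)-g_n(x)-c_n(x,T)$ is nonnegative and vanishes at $T_n^1(x)$.

By definition of $\sigma$, some $\varphi_n^2\in K_{\varepsilon_n^2}(a_n,b)$ has a transformed image $T_n^2$ with $\int d(T_n^1,T_n^2)\ge\sigma(a_n,b)/3$. Comparison with $\varphi_n^1$ shows that $\varphi_n^2$ is a $2\varepsilon_n^2$-minimizer of $F_n$ and that $\int\Delta_n(x,T_n^2)\le2\varepsilon_n^2$.

By (5), there is a subsequence along which $\varphi_n^0\to\varphi^0$ in $K$ and, a.e.,
$$q_n\to b\circ\varphi^0,\qquad\varrho(q_n,T_n^i)=o(\sqrt{\varepsilon_n}),\qquad\Delta_n(x,T_n^i)=o(\varepsilon_n).$$
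Lemma 4.2 gives $1_{\Omega\setminus A_n}d(T_n^1,T_n^2)\to0$ a.e. on $\{\varrho(a,b\circ\varphi^0)>r\}$. Hence $\limsup\sigma(a_n,b)\le\frac{3\pi}2(1+2|\Omega|)\mu$ along this subsequence. ∎

## 5 Existence of the Minimizer

From now on, let $I=(a,b)$ be as in Lemma 4.1, with $\sigma(I)=0$ and with $\mathcal A$ continuous at $I$. By Proposition 4.3 and (T2), these pairs form a residual set.

Along all minimizing sequences, the transformed images have the same limit $T^*$. Every $\psi\in\mathcal M(I)$ satisfies $\varrho(b\circ\psi,T^*)=0$, so Lemma 4.1 gives $\mathcal M(I)=\{\psi\}$. Since $b\circ\psi$ is regular a.e., $T^*=(R^*)^{\mathrm T}(b\circ\psi)$ determines a rotation field $R^*$. Thus every minimizing sequence satisfies
$$\varphi_n\to\psi,\qquad R_{\varphi_n}\to R^*\qquad\text{in }L^1.\tag{6}$$
It remains to show that $R^*=R_\psi$.

### 5.1 Textures

We will perturb $b$ by left multiplication with $e^{t\mathbf e}$, where $\mathbf e\in\operatorname{span}(\mathbf i,\mathbf j)$ has unit length. For $\hat a,\hat q,\hat q'\in\mathbb S^3$ and $z,z'\in e^{\mathbb R\mathbf k}$, put
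$$\hat S=ze^{t\mathbf e}\hat q,\qquad\hat S'=z'e^{t'\mathbf e}\hat q',$$
$$\Theta(t,t'):=\det(\hat a,\hat S,\hat S',\mathbf k\hat S'),\qquad\omega:=\det(\hat a,z\mathbf e\hat q,\hat q,\mathbf k\hat q).$$

**Lemma 5.1.** *The function $\Theta$ does not depend on $z'$. With an absolute constant $C_0$, we have for $|t|,|t'|\le\varepsilon$*
$$|\Theta(t,t')-\Theta(0,0)-\omega(t-t')|\le C_0\varepsilon\big(d(\hat q,\hat q')+\varepsilon\big),\tag{7}$$
$$\Theta(t,t')^2\le2d(\hat S,\hat S')\big(d(\hat a,\hat S)+d(\hat S,\hat S')-d(\hat a,\hat S')\big).\tag{8}$$
*If $\hat a\notin\operatorname{span}(\hat q,\mathbf k\hat q)$, then $\omega$ is a nonzero linear function of $\mathbf e$.*

*Proof.* Changing $z'$ rotates the pair $\hat S',\mathbf k\hat S'$ in its plane. If $\hat q=\hat q'$, then $\Theta(t,t)=0$ and thus $\nabla\Theta(0,0)=(\omega,-\omega)$. Smoothness in all variables gives (7).

Let $h=d(\hat a,\hat S)$, $h'=d(\hat a,\hat S')$, $l=d(\hat S,\hat S')$ and $2m=h+h'+l$. Then $\Theta^2$ is at most the Gram determinant of $\hat a,\hat S,\hat S'$. By spherical trigonometry, the latter equals
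$$4\sin m\,\sin(m-h)\sin(m-h')\sin(m-l)\le4(m-h)(m-h')\le2l(h+l-h').$$
Finally, $\mathbf e\mapsto z\mathbf e\hat q$ maps $\operatorname{span}(\mathbf i,\mathbf j)$ onto $\operatorname{span}(\hat q,\mathbf k\hat q)^\perp$. ∎

Our texture is
$$\eta(y):=\tfrac16\big(\zeta(y_1)+2\zeta(y_2)\big),\qquad\zeta(t):=\cos t+\sin2t,$$
so that $|\eta|\le1$. Define the compact sets
$$\mathcal B_\delta:=\{v\in K:\|v-\psi\|_1\le\delta,\ \Phi(v)\le\Phi(\psi)+\delta\}.$$
Their elements cannot reproduce a fine texture transported by a map with a different gradient. The proof is given in Appendix B.

**Lemma 5.2.** *For every $\kappa>0$, there are $c,\delta>0$ with the following property. If $\varphi\in K$ satisfies*
$$|\{|\nabla\varphi-\nabla\psi|>\kappa\}|>\kappa,\tag{9}$$
*then, for every compact $\mathcal L\subset L^1(\Omega)$,*
$$\liminf_{j\to\infty}\ \inf_{v\in\mathcal B_\delta,\,\lambda\in\mathcal L}\int_\Omega\min\{1,|\eta(j\varphi)-\eta(jv)+\lambda|\}\,dx\ge c.$$

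### 5.2 Convergence of the Gradients

**Proposition 5.3.** *For every $\kappa>0$, some $\varphi\in K_\kappa(I)$ violates (9).*

*Proof.* Assume that all $\varphi\in K_\kappa(I)$ satisfy (9), and take $c,\delta$ from Lemma 5.2.

*Step 1: Choice of the constants.* For $(a,R,q)\in M\times\mathrm{SO}(2)\times M$, let $\omega_{\min}(a,R,q)$ be the minimum of $|\omega|$ over the finitely many lifts $\hat a,z,\hat q$ of $a,R^{\mathrm T},q$. By Lemma 5.1 and Fubini's theorem, we can fix $\mathbf e$ with $\omega_{\min}(a,R^*,b\circ\psi)>0$ a.e. Write $b_u=e^{u\mathbf e}b$ for $u\colon\overline\Omega_1\to\mathbb R$.

Since $\mathcal A$ is continuous at $I$ and $\mathcal M(I)=\{\psi\}$, there is $\mu\in(0,1)$ such that
$$\mathcal M(a',b_u)\cap\mathcal B_\delta\ne\emptyset\qquad\text{if }\int d(a,a')\le5\mu|\Omega|\text{ and }|u|\le\mu.\tag{10}$$
This holds first for continuous $u$, and then for measurable $u$ by the closed graph property. Put $\gamma=\mu c/10$.

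Choose a compact set $\mathcal C\subset\{\omega_{\min}>0,\ q\text{ regular}\}$ whose interior contains $(a,R^*,b\circ\psi)(x)$ outside a set of measure less than $\gamma$. Let $\omega_0=\min_{\mathcal C}\omega_{\min}$, and note that $\varrho(a,q)>0$ on $\mathcal C$.

Choose $s>0$ with $C_0s|\Omega|\le\gamma\omega_0$. We also require $4s$ to be smaller than the injectivity radius of $M$ and, on $\mathcal C$, smaller than $\varrho(a,q)$ and the distances between the circles of $q$. Set
$$\mathcal C'=\{(a,R,q,R',q'):(a,R,q)\in\mathcal C,\ |R-R'|+d(q,q')\le s\}.$$
On $\mathcal C'$, the points $T=R^{\mathrm T}q$ and $T'=R'^{\mathrm T}q'$ have distance at most $s$.

Suppose that $\varrho(T,T')=0$ and $d(a,T')=d(a,T)+d(T,T')$. Lift $T$ nearest to $\hat a$ and $T'$ nearest to $\hat T$. Then $\hat T,\hat T'$ lie on the same circle of $q$ and on a great circle through $\hat a$. Since $\varrho(a,q)>0$, this forces $T=T'$. By compactness, for every $\theta>0$ there is $C_\theta$ with
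$$d(T,T')\le\theta+C_\theta\big(\varrho(T,T')+d(a,T)+d(T,T')-d(a,T')\big)\quad\text{on }\mathcal C'.\tag{11}$$

By (6), we can choose $0<r\le\min\{s,\mu,\kappa/(4|\Omega|)\}$ such that
$$|\{(a,R_\varphi,b_u\circ\varphi,R_{\varphi'},b_u\circ\varphi')\notin\mathcal C'\}|\le\gamma\quad\text{for }\varphi,\varphi'\in K_{4r|\Omega|}(I),\ |u|\le r.\tag{12}$$

*Step 2: An auxiliary problem.* We pass to a problem whose infimum a fine texture can lower only to second order. Let $H(t)=(t^2+r^2)/(2r)$ for $t\le r$ and $H(t)=t$ for $t\geq r$. For $u\in\mathcal U=\{u\in L^2(\Omega_1):|u|\le r\}$, define
$$F(\varphi,u)=\int_\Omega H\big(d(a,R_\varphi^{\mathrm T}(b_u\circ\varphi))\big)dx+\mathcal R_{\rm relax}(\varphi),\qquad V(u)=\inf_KF(\cdot,u).$$
We have $|F(\cdot,u)-E_I|\le\frac32r|\Omega|$. Hence minimizing sequences of $F(\cdot,u)$ eventually lie in $K_{4r|\Omega|}(I)$.

The function $V$ is continuous by Lemma 3.2. For $\Lambda>0$, (T3) yields $w$ with $|\langle w,\cdot\rangle|\le1$ on $\mathcal U$ and a minimizer $u^*$ of $V(u)+\Lambda\|u\|_2^2+\langle w,u\rangle$. Comparison with $u=0$ gives $\Lambda\|u^*\|_2^2\le r|\Omega|+1$. By (2), we can fix $\Lambda$ so large that $Y=\{|u^*|\le r/2\}$ satisfies
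$$|\{\varphi\notin Y\}|\le\gamma\qquad\text{for all }\varphi\in K.\tag{13}$$
Put $C_1=|\Omega|/(2r)+\Lambda|\Omega_1|+4$. Choose $\theta>0$ and then $\xi>0$ with
$$2C_1(\theta|\Omega|+C_\theta\xi)<\gamma^2\omega_0^2.\tag{14}$$

*Step 3: An almost farthest minimizing sequence.* Consider all Young measures $\nu$ generated by $R_{\varphi_n}^{\mathrm T}(b_{u^*}\circ\varphi_n)$ along minimizing sequences of $F(\cdot,u^*)$. Put
$$D_\nu(x)=\max\{H(d(a(x),T)):T\in\operatorname{supp}\nu_x\}.$$
Fix an $L^1$ convergent minimizing sequence $(\varphi_n)$ for which $\int D_\nu$ is within $\xi$ of the supremum. Write $q_n=b_{u^*}\circ\varphi_n$ and $T_n=R_{\varphi_n}^{\mathrm T}q_n$. After discarding finitely many terms, each $\varphi_n$ satisfies (9), and
$$F(\varphi_n,u^*)\le V(u^*)+\varepsilon_n^2\qquad\text{with }0<\varepsilon_n\le r/2,\quad\varepsilon_n\to0.$$
Choose lifts $z_n$ of $R_{\varphi_n}^{\mathrm T}$ and $\hat q_n$ of $q_n$ with $d(\hat a,z_n\hat q_n)=d(a,T_n)$.

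*Step 4: The perturbed images.* Suppose that $(a,R_{\varphi_n},q_n)(x)\in\mathcal C$ and $d(q',q_n(x))\le s$. Then we define
$$\lambda_n(x,q')=\Theta(0,0)/(\varepsilon_n\omega),$$
computed from $\hat a(x),z_n(x),\hat q_n(x)$ and the lift of $q'$ nearest to $\hat q_n(x)$. Using a cut-off in $q'$, and the value zero for all other $x$, extend $\lambda_n$ to a bounded Carathéodory function. The functions $\lambda_n(\cdot,b_{u^*}\circ v)$, $v\in K$, form a compact subset of $L^1$.

For a large integer $j=j_n$, set
$$u_n=u^*+\varepsilon_n1_Y\,\eta(j\,\cdot)\in\mathcal U,\qquad t_n=(u_n-u^*)\circ\varphi_n,\qquad\hat S_n=z_ne^{t_n\mathbf e}\hat q_n,$$
$$J_n(v)=\min\{1,|\eta(j\varphi_n)-\eta(jv)+\lambda_n(\cdot,b_{u^*}\circ v)|\}.$$
We take $j$ so large that $\int J_n(v)\ge3c/4$ for all $v\in\mathcal B_\delta$, by Lemma 5.2, and that
$$V(u^*)\le V(u_n)+(\Lambda|\Omega_1|+1)\varepsilon_n^2,\tag{15}$$
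$$\hat F_n:=\int H(d(\hat a,\hat S_n))\,dx+\mathcal R_{\rm relax}(\varphi_n)\le F(\varphi_n,u^*)+\Big(\frac{|\Omega|}{2r}+1\Big)\varepsilon_n^2.\tag{16}$$
Estimate (15) follows from the minimality of $u^*$, since $\eta(j\,\cdot)\rightharpoonup0$. For (16), note that $H(d(\hat a,\cdot))$ has second derivative at most $1/r$ along great circles. Hence
$$H(d(\hat a,\hat S_n))\le H(d(a,T_n))+\ell_nt_n+t_n^2/(2r)$$
with a measurable $|\ell_n|\le1$ independent of $j$. By (2), the push-forward of $\ell_n$ under $\varphi_n$ is absolutely continuous. So $\int\ell_nt_n\to0$ as $j\to\infty$ by the Riemann–Lebesgue lemma.

Next, (T1) provides stripes $A_n$ of density $\mu$ such that $|A_n|\le2\mu|\Omega|$ and
$$\int_{A_n}J_n(v)>\mu c/2=5\gamma\qquad\text{for all }v\in\mathcal B_\delta.\tag{17}$$
Using a countable dense set of test functions, we also arrange that
$$\int_\Omega(1_{A_n}-\mu)\,g(x,T_n)\,dx\to0\qquad\text{for all }g\in C(\overline\Omega\times M).\tag{18}$$

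Let $S_n$ be the class of $\hat S_n$ in $M$. Put $a_n=S_n$ on $A_n$. Elsewhere, let $a_n$ be the point at distance $\min\{r,d(a,S_n)\}$ from $a$ on a shortest path to $S_n$.

The pair $I_n=(a_n,b_{u_n})$ satisfies the conditions in (10). So $\mathcal B_\delta$ contains a limit of $\varepsilon_n^2$-minimizers of $E_{I_n}$. Since $J_n\colon K\to L^1$ is continuous, (17) yields
$$\varphi_n'\in K_{\varepsilon_n^2}(I_n)\qquad\text{with}\qquad\int_{A_n}J_n(\varphi_n')>5\gamma.\tag{19}$$
Define $q_n',T_n',t_n',S_n'$ from $\varphi_n'$ as $q_n,T_n,t_n,S_n$ were defined from $\varphi_n$.

*Step 5: The energy estimate.* Outside $A_n$, we have $d(a_n,S_n)=H(d(a,S_n))-H(d(a,a_n))$. Since $H$ is 1-Lipschitz, it follows there that
$$d(a_n,S_n')-d(a_n,S_n)\ge H(d(a,S_n'))-H(d(a,S_n)).$$
On $A_n$, the left-hand side equals $d(S_n,S_n')$. As $d(\hat a,\hat S_n)\ge d(a,S_n)$, the function
$$\Pi_n:=d(S_n,S_n')+H(d(\hat a,\hat S_n))-H(d(a,S_n'))$$
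is nonnegative, and
$$\varepsilon_n^2\ge E_{I_n}(\varphi_n')-E_{I_n}(\varphi_n)\ge F(\varphi_n',u_n)-\hat F_n+\int_{A_n}\Pi_n.$$
Together with (15) and (16), this gives
$$\big(F(\varphi_n',u_n)-V(u_n)\big)+\int_{A_n}\Pi_n\le C_1\varepsilon_n^2.\tag{20}$$
Both summands are nonnegative. Since $|u_n-u^*|\le\varepsilon_n$, the sequence $(\varphi_n')$ is minimizing for $F(\cdot,u^*)$.

*Step 6: The orbits are close.* Pass to a subsequence such that $\varphi_n'$ converges and $(1_{A_n},T_n,T_n')$ generates a Young measure. Let $q,q'$ be the $L^1$ limits of $q_n,q_n'$, and let $\nu'$ be generated by $(T_n')$.

Restricting the joint measure to first coordinate $1$ gives measures $m_x$ on $M\times M$. Their first marginal is $\mu\nu_x$ by (18), and their second marginal is at most $\nu_x'$. For a.e. $x$, all $(T,T')\in\operatorname{supp}m_x$ satisfy
$$H(d(a,T'))=H(d(a,T))+d(T,T'),\qquad\varrho(T,T')=\varrho(q,q'),$$
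where the first identity follows from (20). Every $T\in\operatorname{supp}\nu_x$ occurs in such a pair. Hence $D_{\nu'}\ge D_\nu+\varrho(q,q')$ a.e., and the choice in Step 3 implies
$$\lim_n\int_\Omega\varrho(T_n,T_n')=\int_\Omega\varrho(q,q')\le\xi.\tag{21}$$

*Step 7: The contradiction.* Let $Z_n$ be the subset of $A_n$ where $(a,R_{\varphi_n},q_n,R_{\varphi_n'},q_n')\in\mathcal C'$ and $\varphi_n,\varphi_n'\in Y$. By (12) and (13), $|A_n\setminus Z_n|\le3\gamma$ for large $n$. On $Z_n$, all distances from $a$ in question exceed $r$, so $H$ acts as the identity. Thus (11), (20) and (21) give
$$\limsup_n\int_{Z_n}d(S_n,S_n')\le\theta|\Omega|+C_\theta\xi.\tag{22}$$

On $Z_n$, choose lifts $z_n',\hat q_n'$ nearest to $z_n,\hat q_n$. Then $\hat S_n'=z_n'e^{t_n'\mathbf e}\hat q_n'$ satisfies $d(\hat S_n,\hat S_n')=d(S_n,S_n')$ and $d(\hat a,\hat S_n')\ge d(a,S_n')$. Moreover, $t_n=\varepsilon_n\eta(j\varphi_n)$ and $t_n'=\varepsilon_n\eta(j\varphi_n')$ there. By (7) and (8),
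$$J_n(\varphi_n')\le\frac{\sqrt{2d(S_n,S_n')\,\Pi_n}}{\varepsilon_n\omega_0}+\frac{C_0(s+\varepsilon_n)}{\omega_0}\qquad\text{on }Z_n.$$
The Cauchy–Schwarz inequality, (20), (22) and (14) now yield
$$\limsup_n\int_{A_n}J_n(\varphi_n')\le3\gamma+\frac{\sqrt{2C_1(\theta|\Omega|+C_\theta\xi)}}{\omega_0}+\gamma<5\gamma.$$
This contradicts (19). ∎

*Proof of Theorem 3.4.* By Proposition 5.3, some minimizing sequence satisfies $\nabla\varphi_n\to\nabla\psi$ in measure. Since $\psi\in K$, we have $\det\nabla\psi>0$ a.e. Therefore $R^*=R_\psi$ and $\mathcal D(\varphi_n)\to\mathcal D(\psi)$. As $\mathcal R_{\rm relax}$ is lower semi-continuous, $\psi$ is a minimizer. It is unique because every minimizer belongs to $\mathcal M(I)=\{\psi\}$.

A sequence as in the second assertion eventually lies in $K$, where $E_{I_n}\to E_I$ uniformly. So it is minimizing for $E_I$ and bounded in $\mathrm{BV}$, and (6) applies. ∎

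## 6 Smooth Images without a Minimizer

We now show that the deck of cards can prevent existence.

**Theorem 6.1.** *Let $\Omega=(0,l_1)\times(0,l_2)$ and $\overline\Omega\subset\Omega_1$. For all $\alpha_1,\alpha_2,\beta>0$ and every $\mathcal S$, there are smooth images for which neither $\mathcal D+\mathcal R_{\rm relax}$ nor $\mathcal D+\mathcal R$ has a minimizer in $\mathrm{BV}(\Omega,\overline\Omega_1)$.*

*Proof.* Choose $\tau\in C_c^\infty(0,l_2)$ with $|\tau|\le\alpha_2/2$, $|\tau'|\le\alpha_1$ and $\tau'=\alpha_1$ on some interval. Let $g$ be smooth and nondecreasing from $0$ to $1$, with $g'$ supported in that interval. We regard both as functions of $x_2$ and put $L=\|\tau''\|_\infty$.

Take a smooth curve $\gamma$ of regular points, defined on a compact interval containing the first coordinates of $\overline\Omega_1$. We require that it projects to an injective curve of speed greater than $2L$ in the orbit space. A rapidly oscillating graph in a small chart will do. For some $\ell>0$, we then have
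$$\varrho(\gamma(t),\gamma(t'))\ge2L\min\{|t-t'|,2\ell\}.\tag{23}$$
For small $\varepsilon\le\ell/2$, define
$$\varphi^0(x)=(x_1+\varepsilon g(x_2),x_2),\qquad b(y)=\gamma(y_1),\qquad a=b\circ\varphi^0.$$

Replace $g$ in $\varphi^0$ by nondecreasing step functions with values in $[0,1]$ that converge uniformly to $g$. The resulting maps have the identity as gradient, so their data terms tend to zero. Taking $w=0$, and smoothing the steps in the case of $\mathcal R_{\rm relax}$, bounds both regularizers by $\alpha_1\varepsilon l_1+2\beta|\Omega|$.

Since $f\ge2$ and $\mathcal R_{\rm relax}\ge\mathcal R$, a minimizer $\varphi$ of either functional would satisfy, for some $w$,
$$\mathcal D(\varphi)+\alpha_1|D(\varphi-\mathrm{Id})-w|(\Omega)+\alpha_2|Dw|(\Omega)\le\alpha_1\varepsilon l_1.\tag{24}$$
Let $v=\varphi_1-x_1$, let $\bar v$ be its truncation at $\pm\ell$, and let $Z=\{|v|\ge\ell\}$. Below, $C$ is independent of $\varepsilon$. From (23), (24) and the boundedness of $v$, we get
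$$L\|\bar v-\varepsilon g\|_1\le\tfrac12\mathcal D(\varphi),\qquad|Z|\le C\mathcal D(\varphi)\le C\varepsilon,\qquad\|v\|_1\le C\varepsilon.$$
Let $w_{12}$ be the entry of $w$ corresponding to $D_2v$. Testing $D_2v-w_{12}$ with a fixed bump function and using the Poincaré inequality shows that the mean of $w_{12}$ is $O(\varepsilon)$. The Sobolev–Poincaré inequality then gives
$$\int_Z|w_{12}|\le C|Z|^{1/2}|Dw|(\Omega)+C\varepsilon|Z|\le C\sqrt\varepsilon\,\big(|Dw|(\Omega)+\mathcal D(\varphi)\big).$$
By the chain rule, $|D_2\bar v-w_{12}|(\Omega)\le|D_2v-w_{12}|(\Omega)+\int_Z|w_{12}|$. Integrating by parts in $x_2$, we obtain for small $\varepsilon$
$$\begin{aligned}\alpha_1\varepsilon l_1=-\int_\Omega\tau''\varepsilon g&\le\int_\Omega\tau'\,d(D_2\bar v-w_{12})-\int_\Omega\tau\,dD_2w_{12}+\tfrac12\mathcal D(\varphi)\\&\le\alpha_1|D_2v-w_{12}|(\Omega)+\tfrac34\alpha_2|Dw|(\Omega)+\tfrac34\mathcal D(\varphi).\end{aligned}$$

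Comparison with (24) shows that $\mathcal D(\varphi)=0$, that $w$ is constant, and that the other three entries of $D(\varphi-\mathrm{Id})-w$ vanish. In particular, $\partial_1\varphi_2$ is constant. By (23), $v=\varepsilon g$ and thus $b\circ\varphi=a$. Since $a$ is regular, $R_\varphi$ is the identity. So $\nabla\varphi$ is symmetric and $\varepsilon g'=\partial_1\varphi_2$ is constant, a contradiction. ∎

## 7 Conclusions

The basic EBSD model can fail to have a minimizer for any choice of parameters, but it is well-posed for generic measurable images. Neither a smoothed Jacobian nor a prior excluding jumps is needed. The proof applies to every nonnegative proper regularizer whose sublevel sets are closed in $L^1$, are bounded in $\mathrm{BV}$, consist of maps with positive Jacobian determinant and satisfy (2).

Our perturbations change the first image by a large amount on a small set. We therefore do not know whether existence is also generic when both images are continuous and carry the uniform distance.

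## A Proof of Lemma 4.2

Let $\hat T$ have height $h\in(r,\pi-r)$, and let its direction make the angle $\phi$ with a direction $p$. Define the excess
$$e(p,\hat T):=d(\cos r\,\hat a+\sin r\,p,\hat T)-(h-r)\ge0.$$
The law of cosines reads $\cos(h-r+e)=\cos(h-r)-\sin r\sin h\,(1-\cos\phi)$. Hence, locally uniformly in $h$, we have $e\to0$ if and only if $\phi\to0$, and then
$$e(p,\hat T)=\frac{(1+o(1))\,\phi^2}{2(\cot r-\cot h)}.\tag{25}$$

Let $\hat a_n$ be the lift from the definition of $\Sigma$, and let $p_n$ be its direction. Choose $\hat T_n^i$ nearest to $\hat a_n$. These points lie within $o(\sqrt{\varepsilon_n})$ of circles of $q_n$, so their heights eventually stay in a compact subset of $(r,\pi-r)$. By assumption, for every tilted direction $p'$ of $(a,q_n)$,
$$e(p_n,\hat T_n^i)-g_n\le o(\varepsilon_n),\qquad e(p_n,\hat T_n^i)-g_n\le e(p',\hat T_n^i)-\varepsilon_n+o(\varepsilon_n).\tag{26}$$

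Suppose that the claim fails. Along a subsequence, $p_n\to p$ and the $\hat T_n^i$ have distinct limits. By (26), both limits have direction $p$. So they lie on different circles of $q$, at heights $h_1<h_2$, say.

Let $C_n^1,C_n^2$ be the circles of directions of the corresponding circles of $q_n$. They have a crossing $\bar p_n\to p$, at an angle bounded away from zero. The direction of $\hat T_n^i$ is within $o(\sqrt{\varepsilon_n})$ of $C_n^i$. Since $\cot h_1>\cot h_2$, the angle $\theta_n$ from (3) at this crossing satisfies
$$\lim_n\frac{\theta_n^2}{2\varepsilon_n(\cot r-\cot h_2)}<1<\lim_n\frac{\theta_n^2}{2\varepsilon_n(\cot r-\cot h_1)}.\tag{27}$$

Suppose first that $g_n=\varepsilon_n$ infinitely often. Then $p_n$ is tilted. It belongs to $\bar p_n$, because no third circle of directions passes through $p$. So $p_n$ has distance $\theta_n$ from $C_n^1$. By (25) and (27), $\liminf e(p_n,\hat T_n^1)/\varepsilon_n>1$, contradicting the first inequality in (26).

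Otherwise, $g_n=0$ eventually. By (25) and (26), the directions of both $\hat T_n^i$ are within $o(\sqrt{\varepsilon_n})$ of $p_n$. By transversality, they are then within $o(\sqrt{\varepsilon_n})$ of $\bar p_n$. For a tilted direction $p'$ of this crossing, (25) and (27) give $\limsup e(p',\hat T_n^2)/\varepsilon_n<1$. This contradicts the second inequality in (26). ∎

## B Proof of Lemma 5.2

**Affine maps.** Let $A$ be invertible, and suppose that $\eta(Bx+y')-\eta(Ax+y)$ is constant on the unit disc. We claim that $A=B$. By analyticity, $\eta(x)=\eta(Lx+y'')+\text{const}$ on $\mathbb R^2$, where $L=BA^{-1}$. Since $\eta$ is not constant in any direction, $L$ is invertible.

Thus $L^{\mathrm T}$ permutes the frequencies $\pm e_i,\pm2e_i$ of $\eta$ and preserves the moduli of their coefficients. This forces $L^{\mathrm T}e_i=\pm e_i$. A minus sign would give $\zeta(t)=\zeta(t_0-t)$ for some $t_0$. Then $t_0\in2\pi\mathbb Z$ by the first harmonic, which is impossible by the second. Hence $A=B$.

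Since $K$ is bounded in $\mathrm{BV}$ and $\det\nabla\psi>0$ a.e., there is a compact set $\mathcal K$ of pairs $(A,B)$ with $\det A>0$ and $A\ne B$ such that (9) implies
$$|\{(\nabla\psi,\nabla\varphi)\in\mathcal K\}|>3\kappa/4.$$
By compactness and periodicity, the mean of
$$\min\{1,|\eta(Bx+y')-\eta(Ax+y)+\lambda|\}$$
over the unit disc is at least some $c_0>0$, for all $(A,B)\in\mathcal K$, $y,y'\in\mathbb R^2$ and $\lambda\in\mathbb R$.

**Choice of $\delta$.** Let $0<\theta<\kappa/4$. Choose a continuous, compactly supported $W$ with $\|W-\nabla\psi\|_1<\theta$. Choose $\chi\in C_c(\Omega,[0,1])$ with $\int\chi\,d|D^s\psi|<\theta$ and with $\chi=1$ on an open set $U$ satisfying $|\Omega\setminus U|<\theta$. By (T4), there is $\delta>0$ such that
$$|Dv-W|(U)\le3\theta\qquad\text{for all }v\in\mathcal B_\delta.\tag{28}$$

**Localization.** The integral in the lemma is 1-Lipschitz in $\lambda\in L^1$, so it suffices to treat a single $\lambda$. Call the integrand $J$. Choose a compact set $Z\subset U$ with $|Z|\ge\kappa/2$ on which $(\nabla\psi,\nabla\varphi)\in\mathcal K$. For large $j$, the discs $B_j(x)$ of radius $1/j$ around $x\in Z$ lie in $U$. Fubini's theorem gives
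$$\int_\Omega J\ge\int_Z\frac1{|B_j(x)|}\int_{B_j(x)}J(x')\,dx'\,dx.$$
On $B_j(x)$, replace $\lambda$ by $\lambda(x)$ and $\varphi$ by its first order Taylor polynomial at $x$. Replace $v$ by the affine map with gradient $\nabla\psi(x)$ and the same mean. The inner mean is then at least $c_0$.

The errors from the first two replacements are at most $1$. They tend to zero for a.e. $x$, uniformly in $v$, by Lebesgue's theorem and the $L^1$ differentiability of BV functions [1, Thm. 3.83]. By the Poincaré inequality, the third error is at most $Cj^2|Dv-\nabla\psi(x)|(B_j(x))$. By (28) and the uniform continuity of $W$, its integral over $Z$ is at most $4\pi C\theta+o(1)$, uniformly in $v$. Here $C$ is an absolute constant. For $\theta$ small in terms of $c_0\kappa$, the lemma follows with $c=c_0\kappa/4$. ∎
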